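# Parallel Random Walks in Nearly Linear Space

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sampling random walks is a basic step in clustering, ranking and graph embedding. Kapralov, Lattanzi, Nouri and Tardos gave a massively parallel algorithm that samples $B^*$ independent walks of length $\ell$ from chosen vertices of an undirected graph. It uses $\widetilde O(m\lambda\ell^4+B^*\lambda\ell)$ total space, where $\lambda$ trades space for rounds. We remove the factor $\ell^4$ entirely. For $\lambda=n^{\Omega(1)}$, our algorithm takes $O(\log\ell)$ rounds, as theirs does. For constant $\lambda$, it takes polylogarithmically many rounds and $\widetilde O(m+B^*\ell)$ space, which is the size of the input plus the output up to logarithmic factors. It also gives a PRAM algorithm with nearly linear work and polylogarithmic depth.

## 1 Introduction

Many methods for partitioning, ranking and embedding large graphs begin by sampling random walks. On one processor, $B^*$ walks of length $\ell$ in a graph with $n$ vertices and $m$ edges cost $O(m+B^*\ell)$ time. A fast parallel algorithm must prepare the later part of a walk before it knows where the earlier part ends, and most of what it prepares may go unused.

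Teng [Ten95] showed that a walk can be sampled in polylogarithmic depth with polynomially many processors. In the massively parallel computation (MPC) model, Bahmani, Chakrabarti and Xin [BCX11] sample one walk from every vertex in $O(\log\ell)$ rounds. Their walks are dependent and occupy $\Omega(n\ell)$ space. Łącki, Mitrović, Onak and Sankowski [ŁMOS20] obtain independent walks in $O(\log\ell)$ rounds and $\widetilde O(m\ell)$ space when the starting points are distributed in proportion to the degrees. They also show that, under the 1-vs-2 cycles conjecture, this number of rounds cannot be improved in general.

The closest work to ours is by Kapralov, Lattanzi, Nouri and Tardos [KLNT21]. Their Theorems 1 and 2 give $B^*$ independent walks from arbitrary starting vertices, with inverse polynomial error, in
$$O(\log\ell\cdot\log_\lambda B^*)\ \text{ rounds and }\ \widetilde O(m\lambda\ell^4+B^*\lambda\ell)\ \text{ total space.}$$

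Each of these MPC bounds multiplies the size of the graph by the length of the walk. Even one walk of length $n$ in a sparse graph takes at least quadratic space. *Can random walks be sampled in few rounds with little more space than the graph and the walks themselves occupy?* We show that they can.

**The MPC model.** In this model [KSV10, GSZ11], the data is spread over machines with $S$ words of memory each. In one round, every machine computes locally and then sends and receives at most $S$ words. An algorithm is *fully scalable* if it works with $S=O(n^\delta)$ for every constant $\delta\in(0,1)$.

Sorting and prefix sums on $n^{O(1)}$ records take $O(1)$ rounds and linear total space [GSZ11]. So do batched lookups, copying, sparse matrix-vector products, sampling from tabulated distributions, and concatenating lists that are stored with one record per entry.

**Our contributions.** Throughout, $B^*$ and $\ell\ge2$ are at most polynomial in $n$. The *error* of a sampler is the total variation distance between its whole output and the intended distribution.

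**Theorem 1.** *Let $r$ be a vertex of an undirected graph, let $2\le\lambda\le n$, and let $C$ be any constant. A fully scalable MPC algorithm samples $B^*$ independent random walks of length $\ell$ from $r$, with error at most $n^{-C}$, in*
$$O\big(\log\ell\cdot(\log_\lambda n)^3\big)\ \text{ rounds and }\ \widetilde O(m\lambda+B^*\lambda\ell)\ \text{ total space.}$$

The walks need not share a root.

**Theorem 2.** *The same bounds hold for sampling $b_u$ walks from each vertex $u$, all mutually independent, for any nonnegative integers $b_u$ with sum $B^*$.*

**Remark 1.** The two ends of the trade-off are shown below, for any constant $\gamma>0$.

| | Rounds | Total space |
|---|---|---|
| [KLNT21], $\lambda=n^\gamma$ | $O(\log\ell)$ | $\widetilde O(n^\gamma(m\ell^4+B^*\ell))$ |
| Theorem 1, $\lambda=n^\gamma$ | $O(\log\ell)$ | $\widetilde O(n^\gamma(m+B^*\ell))$ |
| [KLNT21], $\lambda=2$ | $O(\log\ell\log B^*)$ | $\widetilde O(m\ell^4+B^*\ell)$ |
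| Theorem 1, $\lambda=2$ | $O(\log\ell\log^3n)$ | $\widetilde O(m+B^*\ell)$ |

The last space bound is optimal up to logarithmic factors for algorithms that list their walks. When $\lambda=n^{o(1)}$ we use more rounds than [KLNT21], so their algorithm remains preferable for short walks. Our logarithmic factors are large, and we make no claim about practical performance.

The main idea is to prepare long continuations only at a sparse random set of places. This is cheap as long as the walk keeps finding new edges, because it then meets the random set soon. When the walk would linger in some region, we jump directly to its exit from that region and fill in the skipped part later.

Two estimates make this efficient. First, the walk needs only about $1/p$ jumps to meet a random set of density $p$. Second, the volume of a region can be charged to the time the walk spends in it. Each estimate loses a fixed power of $\lambda$, and neither loss accumulates over the recursion.

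**Additional related works.** Shortcutting a walk by solving Laplacian systems comes from algorithms for random spanning trees [KM09, MST15, Sch18]. In particular, Schild [Sch18] uses regions of small overlap defined by hitting probabilities, and compares the cost of a solve with the time needed to escape. Those algorithms are sequential and discard the skipped steps. Anari, Hu, Saberi and Schild [AHSS21] fill in jumps recursively by conditioned walks, using polynomially many processors.

Our stitching routine combines the doubling procedures of [BCX11, ŁMOS20] with the idea of [KLNT21] of learning budgets from an earlier, smaller sample. Our linear solver is an MPC implementation of the one by Peng and Spielman [PS14]. Parallel walks have also been applied to personalized PageRank [HCWW21], SimRank [LZ23], and spanning trees in the congested clique [PRS24].

**Notation.** The input graph $G$ is simple, undirected and unweighted, with no isolated vertices, and $n$ is sufficiently large. Logarithms are binary unless a base is shown, and $\widetilde O$ hides powers of $\log n$. A probability is *negligible* if it is $n^{-\omega(1)}$. An event holds *with overwhelming probability* (w.o.p.) if its complement has negligible probability. We take union bounds over polynomially many such events without comment.

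## 2 MPC random walks

We prove Theorem 2, which contains Theorem 1. This section describes the algorithm and analyzes it using lemmas that are proved in the appendices.

Except where we rescale it at the end of the section, $\lambda$ is a power of two with $\log^5n\le\lambda\le n^{\delta/c_0}$, where $c_0$ is a large absolute constant. We write $\mathrm{poly}(\lambda)$ for $\lambda^c$ with an absolute constant $c\le c_0$, so $\mathrm{poly}(\lambda)$ words fit on one machine. Put
$$L=\lceil\log_\lambda n\rceil,\qquad \varepsilon=1/\log n .$$

### 2.1 Overview of our Algorithm

Let $H$ be obtained from $G$ by placing a *midpoint* on every edge. We call the vertices of $H$ *states*. The degrees $d(x)$, the volumes $\mathrm{Vol}(U)=\sum_{x\in U}d(x)$, and the transition matrix $P$ all refer to $H$. We sample walks in $H$ and convert them to walks in $G$ at the end.

**Bridges.** Fix a set $U$ of states and a *scale* $1\le T\le n^{O(1)}$, and put $s=1-1/T$. A path $\omega$ may repeat states. If it has $|\omega|$ steps, its weight is $s^{|\omega|}P(\omega)$, where $P(\omega)$ is the product of its transition probabilities. The total weight of the paths from $x$ to $y$ inside $U$ is the $(x,y)$ entry of
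$$\Gamma_{U,T}=(I-sP_U)^{-1},$$
where $P_U$ is the principal submatrix of $P$ on $U$. Reversibility gives $d(x)\Gamma_{U,T}(x,y)=d(y)\Gamma_{U,T}(y,x)$.

The *plain walk* of $(U,T)$ moves according to $P$. It dies with probability $1/T$ before each step, and also when it leaves $U$.

The *bridge* $(U,T,a,b)$ is the distribution on paths from $a$ to $b$ inside $U$ that is proportional to weight. If $U=\{a\}$ or $T=1$, the bridge consists of the single state $a$, and we call it *finished*. The algorithm represents each walk by a list of bridges. In each phase it replaces every unfinished bridge by a list of bridges whose scale is smaller by a factor $\lambda$.

To process a bridge, we turn it into a Markov chain by a Doob transform. A *job* consists of $U$, a scale $T\ge\lambda$, a function $f:U\to[n^{-O(L)},2]$, and a list of $b$ starting states. Its *size* is $\mathrm{Vol}(U)+b\min\{\mathrm{Vol}(U),T\}$.

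Let $h=\Gamma_{U,T}f$, so that $f\le h\le2T$. From a state $x$, the *job walk* $X$ moves to $y\in U$ with probability $sP(x,y)h(y)/h(x)$. With the remaining probability $f(x)/h(x)$, it is absorbed at an extra state $\bot$. It therefore produces a path $\omega$ from $a$ to $z$ with probability $s^{|\omega|}P(\omega)f(z)/h(a)$. From any start,
$$\Pr[X\text{ makes at least }i\text{ steps in }U]\le s^i\,\frac{\max h}{\min h}\le e^{-i/T}n^{O(L)}. \tag{1}$$

**Shortcutting.** Fix a job, and put $T'=T/\lambda$ and $s'=1-1/T'$. *Mark* each step of $X$ inside $U$ independently with probability $1-s'/s\le\lambda/T$.

Suppose $X_\sigma=c\in W\subseteq U$. A *jump* with region $W$, begun at time $\sigma$, *lands* at the first time $\tau>\sigma$ such that $X_\tau\notin W$ or the step into $X_\tau$ is marked. The jump *traverses* $X_\sigma,\dots,X_{\tau-1}$. Its *duration* is $\tau-\sigma$, and its *outcome* is $(X_{\tau-1},X_\tau)$.

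The probability that it traverses a given path $\omega$ from $c$ to $z$ in $W$ and then lands at $y$ is
$$\frac{(s')^{|\omega|}P(\omega)\,e(z,y)}{h(c)},\qquad e(z,y)=\begin{cases}(s-s'\mathbf 1[y\in W])\,P(z,y)\,h(y),&y\in U,\\ f(z),&y=\bot.\end{cases} \tag{2}$$
Summing over $\omega$ gives
$$\Pr[\text{outcome }(z,y)]=\Gamma_{W,T'}(c,z)\,e(z,y)/h(c). \tag{3}$$
Given the outcome, the traversed path has exactly the distribution of the bridge $(W,T',c,z)$.

We choose the regions at several levels. Let $J\ge1$ be the least integer with $\lambda^J\ge\mathrm{Vol}(U)$. Independently for $j=0,\dots,J$, sample two sets.

- The *candidates* $Z_j$ include each midpoint in $U$ independently with probability $\min\{1,\lambda^{1-j}\}$.
- The *centers* $A_j$ include each element of $Z_j$ independently with probability $p_j$, where $p_0=1$ and $p_j=1/\lambda$ for $j\ge1$.

Let $C_j=A_j\cup\dots\cup A_J$ and $C_{J+1}=\emptyset$. Thus $C_0$ contains every midpoint in $U$. We compute a region for every candidate without looking at which candidates of its level are centers. The analysis relies on this independence.

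**Lemma 1 (Regions).** *In $O(L^2\log n)$ rounds and $\mathrm{poly}(\lambda)\mathrm{Vol}(U)$ space, one can compute sets $W_{j,c}$, for all $j$ and all $c\in Z_j\setminus C_{j+1}$, such that (R1) always holds and (R2), (R3) hold w.o.p.*

- **(R1)** *We have $c\in W_{j,c}\subseteq U\setminus C_{j+1}$, and each state lies in at most $\mathrm{poly}(\lambda)$ regions. The regions of level $j$ depend only on the job, $Z_j$, $C_{j+1}$ and private coins.*
- **(R2)** *Started at $c$, the job walk has probability at most $1/\lambda$ of leaving $W_{j,c}$ and then returning to $c$ before it takes a marked step or visits $C_{j+1}$.*
- **(R3)** *A jump from $c$ with region $W_{j,c}$ has expected duration at least $\mathrm{Vol}(W_{j,c})/\lambda^5$.*

A midpoint $c\in C_j\setminus C_{j+1}$ has *level* $j$ and uses the region $W_c=W_{j,c}$. An original vertex $c$ has level $-1$ and uses $W_c=\{c\}$. Cutting $X$ into successive jumps with these regions gives the *jump chain*. Its steps are distributed as in (3), and each step carries its outcome as a label.

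**Stitching and budgeting.** The jump chain need not be reversible, so we sample it by a routine for general chains.

Consider a Markov chain absorbed at $\bot$, whose other states form a set $D_0$ of size $n^{O(1)}$. Let $D_0\supseteq D_1\supseteq\dots\supseteq D_q\ne\emptyset$ with $q=O(L)$, and put $D_{q+1}=\emptyset$. A *$j$-run* from $v$ is a trajectory from $v$ up to the first positive time at which it is in $D_j\cup\{\bot\}$.

Put $t=\lambda^7$. The sets form a *hierarchy* if, for every $j\le q$ and $v\in D_j$, the $(j+1)$-run from $v$ consists w.o.p. of at most $t$ consecutive $j$-runs. The *cost* of the hierarchy is
$$\Phi=\sum_{j=0}^{q}\ \sum_{v\in D_j}\mathbb E[\text{number of steps in the }(j+1)\text{-run from }v].$$

**Lemma 2 (Stitching).** *Suppose we are given a hierarchy and a number $M\le n^{O(1)}$. Suppose also that any batch of independent steps of the chain can be drawn in $O(1)$ rounds and nearly linear additional space. There is an algorithm using $O(L^2\log n)$ rounds and $\mathrm{poly}(\lambda)M$ space with the following properties.*

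1. *W.o.p. it either gives up or outputs a family $\mathcal T$. Here $\mathcal T$ consists of independent full trajectories, one from each state of $D_q$, and is independent of the event of giving up.*
2. *If $\Phi\le M$, it gives up with negligible probability.*

To apply this to the jump chain, add a private copy of each start of the job. A copy jumps like the state it copies and is never entered again. Let $\Sigma$ be the set of copies, and put
$$D_0=U\cup\Sigma,\qquad D_{j+1}=C_j\cup\Sigma\quad(0\le j\le J),\qquad q=J+1 .$$

**Lemma 3 (Few jumps).** *W.o.p. these sets form a hierarchy for the jump chain. There is an absolute constant $c_1$ such that, with probability at least $1/3$, the cost is at most $\lambda^{c_1}$ times the size of the job.*

In the pseudocode, $\xi=n^{-K}$ for a sufficiently large constant $K$.

> **Algorithm 1: Refine(job)**
>
> 1. Compute $h$.
> 2. Run $\lambda$ independent trials in parallel. In each trial:
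>    - sample candidates and centers, and compute the regions;
>    - tabulate the distribution (3) for every state;
>    - apply Lemma 2 to the jump chain, with $M$ equal to $\lambda^{c_1}$ times the size of the job.
> 3. Take the first trial that does not give up.
> 4. For each start, return a list with one bridge per jump of its trajectory. A jump from $c$ with outcome $(z,y)$ gives the bridge $(W_c,T/\lambda,c,z)$.

> **Algorithm 2: Main algorithm**
>
> 1. Let $T_0=\lambda^{i^*}$ be the least power of $\lambda$ that is at least $16\ell$, and let $T_i=T_0/\lambda^i$.
> 2. Refine the job with $U=V(H)$, scale $T_0$, $f\equiv1$, and $\lambda b_u$ starts at each vertex $u$.
> 3. For $i=1,\dots,i^*-1$, process all unfinished bridges in parallel. Replace $(U,T_i,a,b)$ by the output of Refine on the job with set $U$, scale $T_i$, function $f=\mathbf 1_b+\xi^{2i+1}$ and single start $a$.
> 4. Each list is now a walk in $H$. Read off the edges of $G$ that it crosses completely. In each group of $\lambda$ walks that belong to one request, take the first walk with at least $\ell$ crossings, and output its first $\ell$ crossings.

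The algorithm reports failure if a step cannot be carried out within the space bound below.

**Analysis.** We now combine the three lemmas.

**Lemma 4 (Correctness and complexity).** *If $\ell\ge\lambda$, Algorithm 2 takes $O(L^3\log\ell)$ rounds and $\mathrm{poly}(\lambda)(m+B^*\ell)$ space. Its error is $n^{O(1)}\xi$, where the exponent in $n^{O(1)}$ does not depend on $K$.*

*Proof.* First consider one call to Refine. Lemma 5 in Appendix A computes $h$ and, by reversibility, the vectors $\Gamma_{W_c,T'}(c,\cdot)$, to any additive accuracy $n^{-O(L)}$. Since $h\ge n^{-O(L)}$, we obtain every table (3) to total variation distance $\xi$. By (R1), the regions and tables have total size $\mathrm{poly}(\lambda)\mathrm{Vol}(U)$. The call thus takes $O(L^2\log n)$ rounds, and its space is $\mathrm{poly}(\lambda)$ times the size of the job.

Only $n^{O(1)}$ samples are drawn from the tables, so we may treat the tables as exact at a cost of $n^{O(1)}\xi$ in error. By Lemmas 2 and 3, w.o.p. some trial does not give up, and selecting it does not bias its trajectories. We may therefore analyze Refine as if it first chose regions satisfying (R1)–(R3), then ran fresh job walks, and reported the outcomes of their jumps.

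The *target* is the joint distribution of the $\lambda B^*$ walks of the initial job. By (1), these walks w.o.p. have at most
$$\Lambda=\lambda^2T_0B^*\le16\lambda^3B^*\ell$$
states in total. Call the lists at scale $T_i$ *good* if:

- **(G1)** they contain at most $\Lambda$ bridges, and the sets of the unfinished bridges have total volume at most $8\lambda^5\Lambda$;
- **(G2)** every unfinished bridge $(U,T_i,a,b)$ satisfies $\Gamma_{U,T_i}(a,b)\ge\xi^{2i}$.

The *completion* of the lists is obtained by sampling all their bridges independently and concatenating the results. If the lists are not good, or were not good at an earlier scale, the completion is instead a failure symbol. Let $e_i$ be the total variation distance between the target and the completion at scale $T_i$. At scale $T_0$, completion means running the initial job, so $e_0=0$.

**Claim 1.** $e_{i+1}\le2e_i+n^{O(1)}\xi$.

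*Proof.* For $i\ge1$, the job walk conditioned on ending at $b$ is exactly the bridge it replaces. By (G2), it ends elsewhere with probability at most $T_i\xi^{2i+1}/\xi^{2i}=T_i\xi$. Hence replacing the bridges by job walks gives a distribution within $e_i+n^{O(1)}\xi$ of the target. This also holds for $i=0$.

By (2) and the Markov property, the paths traversed by the jumps are independent bridges once all outcomes are given. Sampling the new bridges therefore reproduces the distribution of the job walks. It remains to bound the probability that the new lists are not good.

For (G2), use $\sum_ye(z,y)\le h(z)\le2T_i$ and $h(c)\ge\xi^{2i+1}$ in (3). A jump has an outcome with $\Gamma_{W_c,T_{i+1}}(c,z)<\xi^{2i+2}$ with probability at most $2T_i|V(H)|\xi$. W.o.p. there are only polynomially many jumps.

For (G1), note that except with probability $e_i+n^{O(1)}\xi$, the concatenated walks have at most $\Lambda$ states. This bounds both the number of bridges and the sum of the durations.

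Now expose the jumps one at a time. Let $Y$ be the duration of a jump from a midpoint $c$, truncated at $\lambda T_0$. By (1), truncation changes the expectation negligibly. Since $Y\ge1$, property (R3) gives
$$\mathbb E[Y\mid\text{past}]\ge\mathrm{Vol}(W_c)/(2\lambda^5).$$
Apply Fact 1 in Appendix A to the variables $Y/(\lambda T_0)$, with $\gamma=1/2$ and $a=\lambda$. Outside a further negligible event,
$$\sum\mathrm{Vol}(W_c)\le2\lambda^5\sum\mathbb E[Y\mid\text{past}]\le2\lambda^5\Big(2\sum Y+2\lambda^2T_0\Big)\le8\lambda^5\Lambda .$$
Jumps from original vertices give finished bridges, so (G1) follows. ∎

We have $i^*=O(\log_\lambda\ell)=O(\log n/\log\log n)$. Thus $2^{i^*}\le n$ and $e_{i^*}=n^{O(1)}\xi$. At scale $T_{i^*}=1$ every bridge is finished, so good lists equal their completion.

The initial job has $h\equiv T_0$. Its walks are simple random walks in $H$, stopped at independent geometric times. Two steps from an original vertex choose a uniform incident edge of $G$, and then either cross it or turn back according to a fair coin. Given these coins and the stopping times, the crossings form independent random walks in $G$. The selection in step 4 depends only on the coins and the stopping times, so it introduces no bias.

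A walk survives $8\ell$ steps with probability at least $1/2$, and then makes at least $\ell$ crossings with probability at least $1/2$. So w.o.p. every group of $\lambda$ walks contains a usable one.

Finally, the initial job has size $\mathrm{poly}(\lambda)(m+B^*\ell)$. In each later phase, the job sizes sum to at most $16\lambda^5\Lambda$ by (G1). The number of rounds is $O(i^*L^2\log n)=O(L^3\log\ell)$. ∎

*Proof of Theorems 1 and 2.* Write $\lambda_0$ for the parameter in the theorems. Let $\lambda$ be the largest power of two not exceeding $\max\{2\log^5n,\lambda_0^{\delta/c_0}\}$. Then $\mathrm{poly}(\lambda)=\widetilde O(\lambda_0)$ and $L=O(\log_{\lambda_0}n)$.

If $\ell\ge\lambda$, apply Lemma 4 with $K$ large enough. If $\ell<\lambda$, Theorem 2 of [KLNT21], stated in the introduction, takes $O(L\log\ell)$ rounds and $\widetilde O(m\lambda^5+B^*\lambda\ell)$ space, which is within the claimed bounds. ∎

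## 3 From small space to small work

The algorithm does not rely on the unbounded local computation that MPC permits. It therefore matches the cost of sequential simulation up to logarithmic factors.

**Theorem 3.** *A randomized PRAM can sample $B^*$ independent walks of length $\ell$ from any given vertices of an undirected graph, with error $n^{-C}$, in $\widetilde O(m+B^*\ell)$ work and polylogarithmic depth.*

*Proof.* Take $\lambda=\Theta(\log^5n)$. If $\ell<\lambda$, advance all walks one step at a time. Otherwise run Algorithm 2. Each of its polylogarithmically many rounds acts on $\widetilde O(m+B^*\ell)$ records of polylogarithmic size. A round consists of sorting, prefix sums, and polylogarithmic-time operations on individual records. ∎

## References

- [AHSS21] N. Anari, N. Hu, A. Saberi, A. Schild. Sampling arborescences in parallel. ITCS 2021.
- [BCX11] B. Bahmani, K. Chakrabarti, D. Xin. Fast personalized PageRank on MapReduce. SIGMOD 2011.
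- [BS07] S. Baswana, S. Sen. A simple and linear time randomized algorithm for computing sparse spanners in weighted graphs. Random Structures & Algorithms, 2007.
- [CM05] G. Cormode, S. Muthukrishnan. An improved data stream summary: the Count-Min sketch and its applications. J. Algorithms, 2005.
- [DK11] M. Dinitz, R. Krauthgamer. Fault-tolerant spanners: better and simpler. PODC 2011.
- [GSZ11] M. Goodrich, N. Sitchinava, Q. Zhang. Sorting, searching, and simulation in the MapReduce framework. ISAAC 2011.
- [HCWW21] G. Hou, X. Chen, S. Wang, Z. Wei. Massively parallel algorithms for personalized PageRank. PVLDB, 2021.
- [KLNT21] M. Kapralov, S. Lattanzi, N. Nouri, J. Tardos. Efficient and local parallel random walks. NeurIPS 2021. arXiv:2112.00655.
- [KM09] J. Kelner, A. Mądry. Faster generation of random spanning trees. FOCS 2009.
- [Kou14] I. Koutis. Simple parallel and distributed algorithms for spectral graph sparsification. SPAA 2014.
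- [KP12] M. Kapralov, R. Panigrahy. Spectral sparsification via random spanners. ITCS 2012.
- [KS16] R. Kyng, S. Sachdeva. Approximate Gaussian elimination for Laplacians: fast, sparse, and simple. FOCS 2016.
- [KSV10] H. Karloff, S. Suri, S. Vassilvitskii. A model of computation for MapReduce. SODA 2010.
- [ŁMOS20] J. Łącki, S. Mitrović, K. Onak, P. Sankowski. Walking randomly, massively, and efficiently. STOC 2020.
- [LZ23] S. Luo, Z. Zhu. Massively parallel single-source SimRanks in $o(\log n)$ rounds. arXiv:2304.04015.
- [MST15] A. Mądry, D. Straszak, J. Tarnawski. Fast generation of random spanning trees and the effective resistance metric. SODA 2015.
- [PRS24] S. Pemmaraju, S. Roy, J. Sobel. Sublinear-time sampling of spanning trees in the congested clique. arXiv:2411.13334.
- [PS14] R. Peng, D. Spielman. An efficient parallel solver for SDD linear systems. STOC 2014.
- [Sch18] A. Schild. An almost-linear time algorithm for uniform random spanning tree generation. STOC 2018.
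- [SS11] D. Spielman, N. Srivastava. Graph sparsification by effective resistances. SIAM J. Computing, 2011.
- [Ten95] S.-H. Teng. Independent sets versus perfect matchings. Theoretical Computer Science, 1995.
- [Tro12] J. Tropp. User-friendly tail bounds for sums of random matrices. Foundations of Computational Mathematics, 2012.

## A Preliminaries of Section 2

**Fact 1.** *Let $Y_1,Y_2,\dots\in[0,1]$ be an adapted sequence that ends at an almost surely finite stopping time. Put $S=\sum Y_i$ and $\bar S=\sum\mathbb E[Y_i\mid\text{past}]$. For $0<\gamma\le1$ and $a>0$,*
$$\Pr\big[|S-\bar S|\ge\gamma\bar S+a\big]\le2e^{-\gamma a}.$$

*Proof.* Since $e^x\le1+x+x^2$ for $|x|\le1$, both expressions $\exp(\pm\gamma(S-\bar S)-\gamma^2\bar S)$, evaluated on the partial sums, are supermartingales. Apply optional stopping and Markov's inequality. ∎

**Lemma 5 (Linear systems).** *Let $T\le n^{O(1)}$. For $\mathrm{poly}(\lambda)$ given vectors $y$ and any constant $c$, one can compute $\Gamma_{U,T}\,y$ to additive error $n^{-cL}\|y\|_\infty$, w.o.p., in $O(L^2\log n)$ rounds and $\mathrm{poly}(\lambda)\mathrm{Vol}(U)$ space.*

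The proof is in Appendix E.

We also need two properties of the sampled sets. For a path $\pi$, let $z_j(\pi)$ be the number of distinct elements of $Z_j$ on it.

**Claim 2.** *Fix a path of polynomial length in $U$. W.o.p. over the candidates and centers, every contiguous subpath $\pi$ satisfies:*

- *(a) for $0\le j\le J$, if $\pi$ avoids $C_{j+1}$, then $z_j(\pi)\le\lambda^3$;*
- *(b) for $0\le j<J$, we have $p_jz_j(\pi)\le(1+\varepsilon)z_{j+1}(\pi)+\varepsilon\lambda$.*

*Proof.* Let $\rho$ be the number of distinct midpoints on $\pi$.

For (a), suppose first that $\rho>\lambda^{j+1}\log^2n$. Then $j<J$, and $\pi$ meets $A_{j+1}$ w.o.p. Otherwise $\mathbb Ez_j(\pi)\le\lambda^2\log^2n$, and Fact 1 gives the bound.

For (b), the case $j=0$ holds because $Z_0=Z_1$. For $j\ge1$, both $z_j(\pi)/\lambda$ and $z_{j+1}(\pi)$ have mean $\rho\lambda^{-j}$. Apply Fact 1 to both counts with $\gamma=\varepsilon/4$ and $a=\log^3n$, and use $3a\le\varepsilon\lambda$. ∎

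The job walk and the plain walk of $(U,T')$ are independent of the sampled sets, and w.o.p. have polynomial length. By Markov's inequality, w.o.p. the sampled sets are such that both walks satisfy (a) and (b) w.o.p. from every start.

## B Proof of Lemma 1

All levels are treated in parallel. Fix $j$, and write $U'=U\setminus C_{j+1}$, $\Gamma=\Gamma_{U',T'}$ and $\theta=\lambda^{-2}$. For $c\in Z_j\cap U'$, let
$$u_c(x)=\Gamma(x,c)/\Gamma(c,c).$$
This is the probability that the plain walk of $(U',T')$ from $x$ reaches $c$. Set $u_c=0$ outside $U'$. By Claim 2(a), w.o.p.
$$\sum_cu_c(x)\le\lambda^3+1\qquad\text{for all }x. \tag{4}$$

**Estimating the hitting probabilities.** We first estimate the diagonal of $\Gamma$, as in [SS11]. Let $D$ be the diagonal degree matrix on $U'$. The matrix $N=D(I-s'P_{U'})$ is a graph Laplacian with the row and column of one ground vertex deleted. Hence $N=F^\top F$ for a sparse weighted incidence matrix $F$, and
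$$\Gamma(c,c)=2\|FN^{-1}\mathbf 1_c\|_2^2 .$$
By the Johnson–Lindenstrauss lemma, a random sign projection with $\mathrm{poly}(\lambda)$ rows w.o.p. gives estimates $g_c=(1\pm\theta/4)\Gamma(c,c)$ for all $c$. Each row costs one solve by Lemma 5.

For a state $x$, consider the nonnegative vector $(\Gamma(x,c)/g_c)_c$. It is within $\theta/2$ of $(u_c(x))_c$ in every coordinate, and by (4) its entries sum to at most $3\lambda^3$.

For such a vector, the dyadic Count-Min sketch [CM05] uses $\mathrm{poly}(\lambda)$ counters, each a sum over a randomly hashed set of coordinates. From the counters, it recovers w.o.p., in $\mathrm{poly}(\lambda)$ time, a vector with $\mathrm{poly}(\lambda)$ nonzero entries and coordinate error at most $\theta/2$. Recovery only compares minima of counters with a threshold, so it tolerates errors of $\theta/10$ in the counters.

Use the same hash functions for all $x$. As a function of $x$, each counter then equals $\Gamma y$ for a known vector $y$, so Lemma 5 computes all the sketches. We obtain estimates with $|\tilde u_c(x)-u_c(x)|\le\theta$, of which at most $\mathrm{poly}(\lambda)$ are nonzero for each $x$.

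**Choosing the regions.** For $k\ge1$, let $W^{(k)}=\{x\in U':\tilde u_c(x)\ge3k\theta\}$. These sets are nested, and they contain $c$ whenever $k=O(\log n)$. Hence some $k\le\log\mathrm{Vol}(U)+1$ satisfies
$$\mathrm{Vol}(W^{(k+1)})\ge\tfrac12\mathrm{Vol}(W^{(k)}).$$
Take the least such $k$, and set $W=W_{j,c}=W^{(k)}$. If failed estimates prevent this from defining a set that contains $c$, use $\{c\}$. Property (R1) holds by construction.

**Property (R2).** Outside $W$ we have $u_c<(3k+1)\theta\le1/\lambda$. So the plain walk of $(U',T')$ from $c$ leaves $W$ and returns to $c$ with probability at most $1/\lambda$.

Along a closed path, the factors $h$ cancel. The job walk therefore follows a closed path $\omega$ without marks with probability $(s')^{|\omega|}P(\omega)$, just as the plain walk does. Summing over closed paths in $U'$ that end at the first return to $c$ after leaving $W$ gives (R2).

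**Property (R3).** Let $x\in W^{(k+1)}$, so that $u_c(x)\ge(3k+2)\theta$. The plain walk from $x$ reaches $c$ without leaving $W$ with probability at least $u_c(x)-\max_{y\notin W}u_c(y)\ge\theta$. Hence $\Gamma_{W,T'}(x,c)\ge\theta$.

The job walk from $x$ reaches $c$ inside $U'$ without marks with probability $u_c(x)h(c)/h(x)$. This probability is at most one, so $h(x)/h(c)\ge\theta$.

Since $c$ is a midpoint, $d(c)=2$. By reversibility, the expected duration of the jump is
$$\sum_{x\in W}\Gamma_{W,T'}(c,x)\frac{h(x)}{h(c)}\ \ge\sum_{x\in W^{(k+1)}}\frac{d(x)}2\,\theta^2\ \ge\ \frac{\theta^2}4\mathrm{Vol}(W)\ \ge\ \frac{\mathrm{Vol}(W)}{\lambda^5}.\qquad∎$$

## C Proof of Lemma 3

Condition throughout on the candidate sets. W.o.p. they satisfy
$$|Z_{k-1}\cup\dots\cup Z_J|\le\mathrm{poly}(\lambda)\,\mathrm{Vol}(U)\,\lambda^{-k}\qquad(1\le k\le J+1), \tag{5}$$
by Fact 1 and the inequality $\lambda^{J-1}\le\mathrm{Vol}(U)$. By Markov's inequality, we may also assume that (R2), and Claim 2 for the job walk from every start, still hold w.o.p. under this conditioning.

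All counts below are bounded by a fixed polynomial in $n$ and the length of the walk. By (1) and Cauchy–Schwarz, negligible events contribute $o(1)$ to their expectations.

Fix a start $x$ and an index $1\le k\le J+1$. Run the marked job walk $X$ from $x$. Let $N(x,k)$ be the number of jumps up to the first landing in $C_k\cup\{\bot\}$. We will prove
$$\mathbb EN(x,k)\le\mathrm{poly}(\lambda)\,\lambda^k, \tag{6}$$
where the expectation is over the centers, the regions and the walk.

**A superset of the landing times.** For a time $\sigma$, let $\pi_j(\sigma)$ be the longest subpath of $X$ that begins at time $\sigma$, lies in $U\setminus C_j$, and has no marked step. It may be empty.

For $c\in Z_j\setminus C_{j+1}$, consider the visits to $c$ during $\pi_{j+1}(\sigma)$. Let $F_{j,c}(\sigma)$ be the set of times at which a jump with region $W_{j,c}$ would land if it were begun at one of these visits. This set is defined whether or not $c$ is a center.

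Let $S_k$ consist of time $0$, the times just after marked steps, and, if $x\in C_k$, the landing time of the first jump. By (1), $|S_k|\le\lambda^2$ both w.o.p. and in expectation. For $j=k-1,\dots,0$, define
$$S_j=S_{j+1}\cup\bigcup_{\sigma,c}F_{j,c}(\sigma),\qquad N_j=|S_{j+1}|+\sum_{\sigma,c}|F_{j,c}(\sigma)|\ \ge|S_j|,$$
where $\sigma$ ranges over $S_{j+1}$ and $c$ over $A_j\setminus C_{j+1}$.

Every counted jump of level $j$, with $0\le j<k$, lands at a time in $S_j$. To see this, use induction along the walk. Let $\sigma$ be the latest time, at or before the beginning of the jump, that is $0$, follows a marked step, or is the landing time of a jump of level greater than $j$. Then $\sigma\in S_{j+1}$. The jumps made since $\sigma$ have level at most $j$, so their regions avoid $C_{j+1}$. The current jump therefore begins during $\pi_{j+1}(\sigma)$, as required.

A jump from an original vertex lands at a midpoint or at $\bot$. Consequently,
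$$N(x,k)\le2N_0+1 .$$

**Averaging over the centers.** We claim that for $1\le j<k$,
$$\mathbb E\sum_{\tau\in S_j}z_j(\pi_j(\tau))\le\lambda\,\mathbb EN_j. \tag{7}$$
Fix the marked walk, the private coins, and $A_{j+1},\dots,A_J$. By (R1), this fixes $S_{j+1}$ and every $F_{j,c}(\sigma)$. Each element of $Z_j$ still belongs to $A_j$ independently with probability $1/\lambda$.

For a fixed time $\tau$, list the distinct elements of $Z_j$ in the order in which they appear from time $\tau$ on. The path $\pi_j(\tau)$ ends before the first of them that lies in $A_j$. Hence $\mathbb Ez_j(\pi_j(\tau))\le\lambda$. The bound remains true conditioned on $c\in A_j$, since adding a center can only shorten the path.

Apply the unconditional bound to each $\tau\in S_{j+1}$, and the conditional bound to each $\tau\in F_{j,c}(\sigma)$. Summing gives (7).

**Averaging over the walk.** Now fix the centers and regions, and assume (R2). Whether $\sigma\in S_{j+1}$ is determined by the marked walk up to time $\sigma$.

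Two visits to $c$ during $\pi_{j+1}(\sigma)$ give different landing times only if the walk leaves $W_{j,c}$ between them. So, once the first visit occurs, (R2) and the strong Markov property show that $|F_{j,c}(\sigma)|>i$ with conditional probability at most $\lambda^{-i}$. Its conditional expectation is at most $\lambda/(\lambda-1)$.

Neither $S_{j+1}$ nor the paths $\pi_{j+1}(\sigma)$ depend on $A_j$. Averaging over $A_j$ as well therefore gives, for $0\le j<k$,
$$\mathbb EN_j\le\mathbb E|S_{j+1}|+\frac{\lambda}{\lambda-1}\,\mathbb E\sum_{\sigma\in S_{j+1}}p_j\,z_j(\pi_{j+1}(\sigma))+o(1). \tag{8}$$

**Combining the estimates.** For $j=k-1$, inequality (8) and Claim 2(a) give $\mathbb EN_{k-1}=O(\lambda^5)$. For $j<k-1$, use Claim 2(b) in (8), followed by (7) at level $j+1$:
$$\mathbb EN_j\le\Big(1+\frac{\lambda}{\lambda-1}(1+2\varepsilon)\lambda\Big)\mathbb EN_{j+1}+o(1)\le(1+O(\varepsilon))\,\lambda\,\mathbb EN_{j+1}.$$
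There are $O(\log n)$ levels, so the factors $1+O(\varepsilon)$ multiply to a constant. This proves (6).

The $(k+1)$-run of the jump chain from $x$ has $N(x,k)$ steps, and a $1$-run has at most two steps. We have $C_{k-1}\subseteq Z_{k-1}\cup\dots\cup Z_J$, and the set on the right is fixed. By (5) and (6), the states in $U$ therefore contribute $\mathrm{poly}(\lambda)\mathrm{Vol}(U)$ to $\mathbb E\Phi$. By (6) and (1), each start contributes at most $\mathrm{poly}(\lambda)\min\{\mathrm{Vol}(U),T\}$. Markov's inequality gives the claimed bound on the cost.

Finally, the $(k+1)$-run from $x$ consists of at most $1+|S_{k-1}|$ consecutive $k$-runs. W.o.p. we have $|S_k|\le\lambda^2$, each $\pi_k(\sigma)$ contains at most $\lambda^3$ elements of $Z_{k-1}$, and each $F_{k-1,c}(\sigma)$ has size at most $\lambda$. Then $1+|S_{k-1}|\le\lambda^7=t$. By Markov's inequality, w.o.p. the centers and regions are such that this holds w.o.p. over the walk, for all $x$ and $k$. So the sets form a hierarchy. ∎

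## D Proof of Lemma 2

**Segments.** There are stages $k=0,\dots,k_{\max}$, where $k_{\max}=(q+1)\log t=O(\log n)$. For $k<k_{\max}$, let $j=\lfloor k/\log t\rfloor$ and $V_k=D_j$. Let $V_{k_{\max}}=D_q$. Segments of stage $k$ start in $V_k$ and are defined recursively.

- A stage-$0$ segment is one step of the chain.
- A stage-$(k+1)$ segment begins with a stage-$k$ segment. If that segment ends at a state $w\in D_j\setminus D_{j+1}$, an independent stage-$k$ segment from $w$ follows it.

For $w\in D_j\setminus D_{j+1}$, let $Q_k(v,w)$ be the probability that a stage-$k$ segment from $v$ ends at $w$. Set the other entries of $Q_k$ to zero. Vectors in this appendix are row vectors, extended by zero where necessary.

By induction and the hierarchy property, a segment of stage $j\log t$ is a prefix of a $j$-run, and is w.o.p. the whole run. Indeed, the failure probabilities accumulate by a factor of at most $(t+1)^{q+1}=n^{O(1)}$. It thus suffices to sample segments of stage $k_{\max}$.

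An *order* $r$ asks for $r_k(v)\ge\lambda$ independent stage-$k$ segments from each $v\in V_k$, for all $k$ up to some stage. Let $\mathrm{cost}(r)$ be their expected total length. A *sample* of $r$ is such a family of segments, with their recursive decompositions recorded. A *base order* has all its entries equal to $\lambda$, and its cost is $\mathrm{poly}(\lambda)\Phi$.

A *stitching step* takes independent stage-$k$ segments and divides those from each state, by index, into three groups. The first group is set aside as output, the second supplies first halves, and the third is a reserve of second halves. Each first half that needs a continuation takes the next unused reserve segment at its endpoint. This takes $O(1)$ rounds.

With unlimited reserves, the segments set aside and the new stage-$(k+1)$ segments would be independent and correctly distributed. The error of the step is therefore at most the probability that a reserve runs out.

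The next claim adapts the budgeting idea of [KLNT21].

**Claim 3 (Enlarging a sample).** *Given a sample of $r$, one can draw a fresh sample of any order $r'\le\mathrm{poly}(\lambda)\,r$ on the same stages, with negligible error. This takes $O(\log n)$ rounds and, w.o.p., $\mathrm{poly}(\lambda)\,\mathrm{cost}(r)$ space.*

*Proof.* It suffices to treat $r'=\lambda r$, since we can repeat the procedure $O(1)$ times and discard any excess.

Let $\kappa_k(v)$ count the stage-$k$ segments from $v$ in the given sample, including those inside segments of later stages. Reveal the sample in time order. Whenever a stage-$(k+1)$ segment begins at $v$, it has conditional probability $Q_k(v,w)$ of using a second half from $w$. Apply Fact 1 with $\gamma=\varepsilon$ and $a=\varepsilon\lambda$. Since $r_k\ge\lambda$, w.o.p. we have, coordinatewise,
$$\kappa_k=(1\pm\varepsilon)\big(r_k+\kappa_{k+1}(I+Q_k)\big). \tag{9}$$
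The expectations satisfy this recurrence exactly. Hence $\kappa_k\le(1+\varepsilon)^{k_{\max}}\mathbb E\kappa_k$, and $\|\kappa_k\|_1=O(\mathrm{cost}(r))$.

Put $\tau=1+5\varepsilon$, and set the budgets $\beta_k=\lceil\lambda\tau^{k_{\max}-k}\kappa_k\rceil$. Draw $\beta_0$ fresh steps. At stage $k$, set aside $\lambda r_k$ segments and use $\beta_{k+1}$ segments as first halves. By Fact 1 and (9), the total demand at this stage is w.o.p. at most
$$\begin{aligned}(1+\varepsilon)\big(\lambda r_k+\beta_{k+1}(I+Q_k)\big)&\le(1+\varepsilon)^2\lambda\tau^{k_{\max}-k-1}\big(r_k+\kappa_{k+1}(I+Q_k)\big)\\&\le\frac{(1+\varepsilon)^2}{1-\varepsilon}\,\lambda\tau^{k_{\max}-k-1}\kappa_k\ \le\ \beta_k .\end{aligned}$$
The second factor $1+\varepsilon$ covers the rounding. So w.o.p. no reserve runs out. The space bound follows from $\tau^{k_{\max}}=O(1)$. ∎

**Claim 4 (Adding stages).** *Let $k=j\log t$ with $j\le q$. Given a sample of the base order up to stage $k$, one can draw a sample of the base order up to stage $k+\log t$, with negligible error. This takes $O(L\log n)$ rounds and, w.o.p., $\mathrm{poly}(\lambda)\Phi$ space.*

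*Proof.* Write $R=Q_k$, so that $Q_{k+i}=R^{2^i}$ for $i<\log t$. On $D_j$, define
$$\mu_i=\mathbf 1R^i,\qquad\nu=\sum_{i<t}\mu_i\ \ge\mathbf 1 .$$
The hierarchy property makes $\mu_t$ negligible, so $\nu R=\nu-\mathbf 1+\mu_t\le\nu$. The number $\nu(v)$ is the expected number of stage-$k$ segments from $v$ used in building one stage-$(k+\log t)$ segment from every state of $D_j$. Thus $\nu(v)$ stage-$k$ segments from each $v$ have expected total length at most $\Phi$.

*Estimating $\nu$.* We maintain nonnegative estimates that satisfy
$$|\hat\mu_i(v)-\mu_i(v)|\le\mu_i(v)/4+\Delta\qquad(i<t,\ v\in D_j), \tag{10}$$
beginning with $\hat\mu=0$ and $\Delta=|D_j|$. One iteration divides $\Delta$ by $\lambda$, as follows.

Give each pair $(i,v)$ a set of $g_i(v)=\lceil16t\lambda(1+\hat\mu_i(v)/\Delta)\rceil$ *slots*. By (10),
$$\mu_i(v)/g_i(v)\le w:=\Delta/(12t\lambda).$$
Each slot of $(i,v)$ receives an independent stage-$k$ segment from $v$. If $i+1<t$ and the segment ends at $v'\in D_j\setminus D_{j+1}$, the slot points to a uniformly random slot of $(i+1,v')$.

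For every $v$, spread one unit of mass evenly over the slots of $(0,v)$, and let the mass follow the pointers. Pointer doubling computes the mass $Y_i(v)$ that reaches each pair $(i,v)$ in $O(\log t)$ rounds, using $O(t)$ records per slot. A pointer path meets each layer at most once, so $\mathbb EY_i(v)=\mu_i(v)$.

To bound the variance, expand $Y_i(v)^2$ as a sum over ordered pairs of starting states. For each pair, follow two tokens that choose their initial slots independently. The tokens move independently until they first share a slot, and they move together afterwards. Let $p(z)\le w$ be the expected mass at slot $z$. Splitting according to the first shared slot, if there is one, gives
$$\mathbb EY_i(v)^2\le\mu_i(v)^2+\sum_zp(z)^2\Pr[z\text{ leads to }(i,v)]\le\mu_i(v)^2+tw\,\mu_i(v).$$
The last step uses that $\sum_zp(z)\Pr[z\text{ leads to }(i,v)]=\mu_i(v)$ within each of the layers $0,\dots,i$.

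By Chebyshev's inequality, with probability at least $3/4$,
$$|Y_i(v)-\mu_i(v)|\le2\sqrt{tw\mu_i(v)}\le\mu_i(v)/4+4tw\le\mu_i(v)/4+\Delta/\lambda .$$
The median of $\lambda$ independent repetitions therefore satisfies (10) with $\Delta/\lambda$, w.o.p.

Stop as soon as $\Delta\le1/(4t)$, which takes $O(L)$ iterations. Then $\sum_i\hat\mu_i$ is within $\nu/4+1/4\le\nu/2$ of $\nu$. So $\bar\nu=\lceil2\sum_i\hat\mu_i\rceil$ satisfies $\nu\le\bar\nu\le4\nu$. It follows that $\bar\nu R^i\le4\bar\nu$ for every $i$.

*Building the new stages.* For $0\le i\le\log t$, give stage $k+i$ the budget $\beta_i=\lambda\,8^{\log t-i}\,\bar\nu$. Begin with $\beta_0=\lambda t^3\bar\nu$ fresh stage-$k$ segments, and stitch.

At each stage we set aside $\lambda$ segments per state and use $\beta_{i+1}$ first halves. The expected demand for second halves is at most $4\beta_{i+1}$, so w.o.p. the demand is at most $6\beta_{i+1}$. The total need is at most $8\beta_{i+1}=\beta_i$. The segments set aside, together with those of the last stage, extend the base sample.

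*Supplying the segments.* Both parts above request fresh stage-$k$ segments. We add each request to the base order and obtain it from the preceding sample by Claim 3. We must check that successive orders grow by at most a factor $\mathrm{poly}(\lambda)$. By (10),
$$g_i(v)=\Theta\big(t\lambda(1+\mu_i(v)/\Delta)\big).$$
The first request is $\mathrm{poly}(\lambda)$ per state, and each later estimation request is $O(\lambda)$ times the preceding one. The last iteration uses $\Delta\le\lambda/(4t)$, so its request is $\Omega(\nu)$. The final request $\lambda t^3\bar\nu$ is thus also at most $\mathrm{poly}(\lambda)$ times its predecessor.

Every iteration uses $\Delta>1/(4t)$, so every request is at most $\mathrm{poly}(\lambda)\nu$ and has cost $\mathrm{poly}(\lambda)\Phi$. There are $O(L)$ requests, and each takes $O(\log n)$ rounds. ∎

To prove the lemma, draw the base sample of stage $0$ directly, and apply Claim 4 for $j=0,\dots,q$. This takes $O(L^2\log n)$ rounds. Then make one more pass as in Claim 3, with $r'=\lambda r$, and output the first stage-$k_{\max}$ segment from each state of $D_q$.

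The space needed by any pass is determined by its budgets before its samples are drawn. Give up whenever it would exceed $\mathrm{poly}(\lambda)M$. If $\Phi\le M$, this happens with negligible probability.

Whatever the value of $\Phi$, w.o.p. the algorithm either gives up or begins the last pass with counts that satisfy (9). The last pass uses fresh randomness, after every decision to give up has been made. For any such counts, its output is within negligible distance of independent full trajectories. This gives the family $\mathcal T$. ∎

## E Proof of Lemma 5

We follow the repeated squaring method of [PS14]. The sparsification combines clique sampling in the style of [KS16] with spanners [KP12, Kou14], computed on random subgraphs as in [DK11].

The *leverage* of an edge is its weight times the effective resistance between its ends. We use the following consequence of the matrix Chernoff bound [Tro12]. Consider a sum of independent random edges on $n^{O(1)}$ vertices, each of leverage at most $\lambda^{-5}$ with respect to the expected graph. Its Laplacian is w.o.p. within a factor $1\pm\lambda^{-2}$ of its expectation in the semidefinite order. Deterministic edges may have any leverage, since they can be split into parallel copies.

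Let $D$ be the diagonal degree matrix on $U$. Call a matrix $A$ *admissible* if it is symmetric, entrywise nonnegative, and $A\mathbf 1\le D\mathbf 1$. Then $D-A$ is the Laplacian of a graph on $U$ and a ground vertex, with the ground row and column deleted. The matrix $A^{(0)}=sDP_U$ is admissible, and $\Gamma_{U,T}=(D-A^{(0)})^{-1}D$.

**Claim 5.** *Given an admissible $A$ with $\mathrm{nnz}(A)$ nonzero entries, one can w.o.p. compute an admissible $A'$ with $\mathrm{nnz}(A')\le\mathrm{nnz}(A)/2+\mathrm{poly}(\lambda)|U|$ and*
$$(1-O(\lambda^{-2}))(D-AD^{-1}A)\preceq D-A'\preceq D-AD^{-1}A .$$
*This takes $O(L)$ rounds and $\mathrm{poly}(\lambda)(\mathrm{nnz}(A)+|U|)$ space.*

*Proof.* The matrix $D-AD^{-1}A$ is a nonnegative diagonal matrix, which we keep, plus one clique Laplacian for each $v\in U$. Let row $v$ of $A$ have entries $a_x$ with sum $\alpha$. Its clique has weights $a_xa_y/d(v)$. This clique is the Schur complement of a star with weights $a_x\alpha/d(v)$, so its effective resistances are
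$$\rho_{xy}=\frac{d(v)}\alpha\Big(\frac1{a_x}+\frac1{a_y}\Big).$$

Each $x$ with $a_x>0$ draws $\lambda^5$ independent partners $y$, with probabilities $a_y/\alpha$. For every partner $y\ne x$, it adds an edge of weight $1/(\lambda^5\rho_{xy})$. The expected result is the clique, and each sample has leverage $\lambda^{-5}$. So w.o.p. we obtain a $(1\pm\lambda^{-2})$-approximation with at most $\lambda^5\mathrm{nnz}(A)+|U|$ edges. Merge parallel edges.

Next we thin this graph. Let $g=\lambda^{13}$, and form $g^2$ subgraphs, each containing every edge independently with probability $1/g$. In each subgraph, compute a $(2k-1)$-spanner with reciprocal weights as lengths, where $k=O(L)$ is chosen so that $(|U|+1)^{1/k}\le\lambda$.

The algorithm of [BS07] does this in $k$ phases, each consisting of a constant number of sorts and group minima. It returns $O(k\lambda|U|)$ edges in expectation. Taking the smallest of $\lambda$ runs gives this size w.o.p.

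Consider an edge $e$ of weight $w_e$ that belongs to none of the spanners. W.o.p. it lies in at least $g/2$ subgraphs, and no other edge lies in more than $\lambda$ of those. Each of their spanners joins the ends of $e$ by a path of resistance at most $2k/w_e$. Split a unit flow evenly among these paths. No edge carries more than $2\lambda/g$, so the energy is at most $(2\lambda/g)(2k/w_e)$. Thus $e$ has leverage at most $4k\lambda/g$.

Keep all spanner edges. Keep each other edge with probability $1/(8\lambda^5)$, and multiply its weight by $8\lambda^5$. The sampled edges have leverage at most $32k\lambda^6/g\le\lambda^{-5}$, so we lose only another factor $1\pm\lambda^{-2}$. W.o.p. at most $\mathrm{nnz}(A)/4+\mathrm{poly}(\lambda)|U|$ edges remain.

Divide the resulting grounded Laplacian by $(1+\lambda^{-2})^2$, and call it $D-A'$. The claimed inequalities hold. They imply $D-A'\preceq D$, so $A'$ is positive semidefinite and its diagonal is nonnegative. Hence $A'$ is admissible. ∎

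Apply the claim repeatedly to obtain $A^{(1)},A^{(2)},\dots$, each with $\mathrm{poly}(\lambda)\mathrm{Vol}(U)$ nonzero entries. Let $\rho_i$ be the spectral radius of $D^{-1}A^{(i)}$. Then $1-\rho_0\ge1/T$ and
$$1-\rho_{i+1}\ge(1-O(\lambda^{-2}))(1-\rho_i^2).$$
So $\rho_p=O(\lambda^{-2})$ for some $p=O(\log n)$. Building these matrices takes $O(L\log n)$ rounds.

Define $\Pi_p=D^{-1}$ and
$$\Pi_i=\tfrac12\Big[D^{-1}+(I+D^{-1}A^{(i)})\,\Pi_{i+1}\,(I+A^{(i)}D^{-1})\Big].$$
If $\Pi_{i+1}$ is replaced by $(D-A^{(i)}D^{-1}A^{(i)})^{-1}$, the right side equals $(D-A^{(i)})^{-1}$. By induction, $\Pi_0$ is within a factor $1\pm O(\lambda^{-2}\log n)$, and hence $1\pm1/\lambda$, of $(D-A^{(0)})^{-1}$. Applying $\Pi_0$ to a vector takes $O(\log n)$ rounds.

The Richardson iteration
$$x\leftarrow x+\Pi_0\big(Dy-(D-A^{(0)})x\big)$$
divides the error by at least $\lambda$ in the norm defined by $D-A^{(0)}$. The eigenvalues of this matrix lie between $1/T$ and $2n$, so $O(L^2)$ iterations reach the required accuracy. Arithmetic with polylogarithmically many bits suffices, and its cost is absorbed in $\mathrm{poly}(\lambda)$. The total number of rounds is $O(L^2\log n)$. ∎
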